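# Dimension-Free Distributionally Robust Optimization via Cauchy Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampling methods can solve robust optimization problems without concavity assumptions, but their known guarantees need exponentially many samples in the dimension $m$ of the perturbation. We remove this dependence. Suppose that the loss is a $1$-Lipschitz function of $Wz$, where $W$ is an unknown matrix of any rank. Let $w$ be the Gaussian width of the image of the perturbation ball under $W$. For every $\ell_s$ ball with $2\le s\le\infty$, and more generally every zonoid, we find a globally worst-case perturbation to accuracy $\delta$ from $\exp(O(w^2/\delta^2))$ evaluations of the loss and its gradient. The algorithm samples a Cauchy law attached to the ball and pulls the samples back into the ball by online learning. Together with SGD, it gives dimension-free guarantees for adversarial training and for Wasserstein distributionally robust optimization. The exponent is optimal, whereas every method that stays inside the $\ell_s$ ball needs $e^{\Omega(m)}$ evaluations. We also determine all families of norms that admit a dimension-free method: they are those whose duals embed in $L_{1/2}$ with bounded distortion. For $\ell_s$ norms, this means exactly $s\ge2$.

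**Keywords** Robust optimization, DRO, Curse of dimensionality, Cauchy laws, Zonoids, Oracle complexity, SGD.

## 1 Introduction

Training a robust model requires finding, again and again, the perturbation of an input that hurts the model most. For neural networks this is a nonconcave maximization in high dimension. Gradient attacks [2] are cheap but may miss the maximum. Sampling the perturbation set eventually finds it, but at a cost exponential in the dimension. This paper asks when a global guarantee is possible at a cost that does not depend on the dimension.

### 1.1 Problem statement

Let $\mathcal C_r$ be the ball of radius $r$ of a norm $\|\cdot\|$ on $\mathbb R^m$. Given a loss $\mathcal L$ and a data distribution $\rho_0$, the pointwise robust (PRO) and distributionally robust (DRO) problems are

$$\min_{\theta\in\Theta}\ \mathbb E_{z\sim\rho_0}\Big[\max_{u\in\mathcal C_\varepsilon}\mathcal L(\theta,z+u)\Big]\qquad\text{and}\qquad\min_{\theta\in\Theta}\ \sup_{\mathsf W_q(\rho,\rho_0)\le\varepsilon}\mathbb E_{z\sim\rho}[\mathcal L(\theta,z)],$$

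where $\mathsf W_q$ is the $q$-Wasserstein distance for this norm.

Piat, Fadili, Jurie and Da Veiga [1] replace DRO by PRO, with an error of order $\varepsilon$. They smooth the inner maximum at temperature $\tau$ and estimate it from $N$ uniform samples of $\mathcal C_\varepsilon$. Their error bound [1, Theorem 4.6] contains the terms $m\tau\log(1/\tau)$ and $\tau e^{\Delta\mathcal L/\tau}/\sqrt N$, where $\Delta\mathcal L$ is the oscillation of the loss. It certifies accuracy $\delta$ only when $N$ is exponential in $m/\delta$. They identify scalability as their main limitation and suggest better samplers, such as Langevin diffusion.

Some structure is necessary, since maximizing a general Lipschitz function is exponentially hard. We use a feature of feedforward networks: the input first goes through a linear map. This gives

$$|\mathcal L(\theta,z)-\mathcal L(\theta,z')|\le|W(z-z')|, \tag{1}$$

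where $|\cdot|$ is the Euclidean norm. Many matrices satisfy (1). A multiple of the first layer is one, but the best one depends on the whole network and is not known to the user. Can the cost be bounded by the size of $W\mathcal C_\varepsilon$ alone, using only evaluations of the loss and its gradient?

### 1.2 Contributions

1. **A sampler that works for all linear maps at once.** Each zonoid $\mathcal C$ has an associated Cauchy vector $X$. For every $W$ of rank $k$, the law of $WX$ dominates $10^{-k}$ times the uniform law on $W\mathcal C$. A companion bound involves only the Gaussian width $w$ of $W\mathcal C$. Both follow from one geometric inequality (Theorem 3.1).

2. **Global inner maximization.** Algorithm 1 reaches accuracy $\delta$ with $\exp(O(w^2/\delta^2))$ queries. It needs no concavity, no smoothness and no knowledge of $W$ (Theorem 4.2).

3. **PRO and DRO.** The resulting SGD method has nonasymptotic guarantees in which no dimension appears (Theorem 5.2). DRO is treated directly, so the error of order $\varepsilon$ disappears.

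4. **Optimality and the admissible norms.** The exponent $w^2/\delta^2$ is optimal, and leaving the ball is necessary (Proposition 6.1). A family of norms admits a dimension-free method if and only if the dual norms embed in $L_{1/2}$ with bounded distortion (Theorem 6.2).

### 1.3 Relation to prior work

Guarantees for robust training usually rely on a strongly concave inner problem [3], on a smooth loss and a small radius [4], or on an oracle for the inner maximum [5, 6]. Entropic smoothing avoids these assumptions [1, 7], but its sample sizes are exponential in $m$ or left unquantified. We construct the missing oracle. Our analysis of the outer loop is that of [5, 8].

If $W$ is known, the count $\exp(O(w^2/\delta^2))$ follows from Sudakov's inequality by enumerating a net of $W\mathcal C$. The difficulty is that $W$ is unknown, and Theorem 6.2 shows that for some norms it cannot be overcome. Unknown matrices of low rank are studied in global optimization through random embeddings [9]. Over a box, the success probabilities obtained in [10] deteriorate with $m$. The gradient sampling bound of [11] is free of $m$, but it concerns unconstrained problems and involves an eigenvalue that can be arbitrarily small in our class. These guarantees assume exactly low rank, which we do not. Proposition 6.1(ii) is the familiar cap argument for ridge functions; see [12].

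Cauchy variables have long been used in annealing [13] and in $\ell_1$ sketching [14]. Noise outside the perturbation ball was found useful empirically in [15]. For the link between Cauchy laws and zonoids, see [16]. At the origin, our density bound is known with a better constant from Reisner's inequality [17]; we need it on the whole body. Mourtada [18] relates Gaussian small-ball probabilities to the Wills functional, which also appears here.

Several proof devices are borrowed. Theorem 3.1 uses Lewis weights [19], a volume estimate in the manner of Ball [20], and determinantal reweighting as in volume sampling [21]. Lemma 4.1 feeds gradients at random points of a segment to an online learner, as in [22]. The learner is a perturbed leader [23] with an AdaGrad-type bound [24]. Theorem 6.2 uses Nikishin's exhaustion argument [25] and Maurey's empirical method [26]. Its statement parallels the characterization of sketchable norms in [27].

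### 1.4 Organization of the paper

Section 2 gives notation and assumptions. Sections 3, 4 and 5 treat the sampler, the inner problem and the outer problem. Section 6 contains the lower bounds and the characterization. The proofs are in Appendix A.

## 2 Preliminaries and assumptions

### 2.1 Preliminaries

We write $\mathbb B$ for the Euclidean unit ball, $\xi$ for standard Gaussian variables or vectors, and $\kappa=\sqrt{2/\pi}$. The letters $c,c',c''$ denote positive absolute constants. The exponent conjugate to $s$ is $s'$.

**Convex sets.** For a symmetric compact convex set $K$, let

$$h_K(v)=\max_{y\in K}\langle v,y\rangle,\qquad w(K)=\mathbb E\,h_K(\xi),\qquad R(K)=\max_{y\in K}|y|.$$

Then $\kappa R(K)\le w(K)\le R(K)\sqrt{\dim K}$.

**Zonoids.** A zonotope is a sum of segments $\sum_i[-a_i,a_i]$, and a zonoid is a Hausdorff limit of zonotopes. Equivalently, $h_K(v)=\int|\langle v,a\rangle|\,\mathrm d\nu(a)$ for a finite measure $\nu$ on the sphere. Linear images of zonoids are zonoids, and so are the $\ell_s$ balls with $s\ge2$.

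Let $\mathcal V(K)=\sum_j2^{-j}V_j(K)$, where the $V_j$ are the intrinsic volumes. This is the Wills functional of $K/2$, and it is Hausdorff continuous. For a zonotope [28],

$$\mathcal V(K)=\sum_I\det(A_I^\top A_I)^{1/2}, \tag{2}$$

where $A_I$ has columns $(a_i)_{i\in I}$ and the empty set contributes $1$. Since $w(K)=\kappa\sum_i|a_i|$, Hadamard's inequality and continuity give, for every zonoid,

$$\log\mathcal V(K)\le w(K)/\kappa. \tag{3}$$

**Cauchy laws.** A zonoid $K$ has a *Cauchy vector* $X$, defined by $\mathbb Ee^{i\langle v,X\rangle}=e^{-h_K(v)}$ [16]. Then $WX$ is a Cauchy vector of $WK$. For the unit $\ell_s$ balls, $X$ is easy to sample:

- If $s=\infty$, its coordinates are independent standard Cauchy variables.
- If $s=2$, it is $\xi/|\xi_0|$, with $\xi_0$ an independent scalar Gaussian.
- If $2<s<\infty$, it is $S^{1/s'}Z$, where $S,Z_1,\dots,Z_m$ are independent, $\mathbb Ee^{-tS}=e^{-t^{1/s'}}$ and $\mathbb Ee^{itZ_j}=e^{-|t|^{s'}}$.

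We use two classical results.

**Proposition 2.1.**

*(i) (Sudakov; see [29].) A $\delta$-separated subset of $K$ has at most $\exp(c\,w(K)^2/\delta^2)$ points.*

*(ii) (Dvoretzky; see [30].) For every $k$ there is $m_0(k)$ such that every norm ball $\mathcal C$ in dimension $m\ge m_0(k)$ satisfies $\frac12\mathbb B\subset W\mathcal C\subset\mathbb B$ for some $W\in\mathbb R^{k\times m}$. For zonoids, whose dual norms have bounded cotype 2 constant, one can take $m_0(k)=O(k)$.*

**The function class.** We write $f\in\mathcal F(W)$ if $f:\mathbb R^m\to\mathbb R$ comes with a Borel map $f':\mathbb R^m\to W^\top\mathbb B$ such that

$$f(x)-f(u)=\int_0^1\langle f'(u+t(x-u)),x-u\rangle\,\mathrm dt\qquad\text{for all }x,u. \tag{4}$$

In particular, $|f(x)-f(u)|\le|W(x-u)|$. A *query* at $x$ returns $f(x)$ and $f'(x)$.

The class contains $F(W\cdot)$ whenever $F$ is $1$-Lipschitz and either differentiable or definable in an o-minimal structure. In the second case, one uses a Borel selection of Clarke subgradients of $F$. These obey the chain rule almost everywhere along absolutely continuous curves [31, Theorem 5.8].

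### 2.2 Main assumptions

**(H.1)** The ball $\mathcal C=\mathcal C_\varepsilon$ is a zonoid.

**(H.2)** For each $\theta\in\Theta$ there is a matrix $W_\theta$ with $\mathcal L(\theta,\cdot)\in\mathcal F(W_\theta)$. The numbers $w$, $R$ and $k$ are upper bounds on $w(W_\theta\mathcal C)$, $R(W_\theta\mathcal C)$ and $\operatorname{rank}W_\theta$.

For the outer problem, let $\rho_0$ be the empirical measure of $z_1,\dots,z_M$. Fix $q\in[1,\infty)$ and $\bar r\in[\varepsilon,\infty]$, with $\bar r<\infty$ if $q=1$. Let $\mathcal A$ be the set of laws of $z+U$, over all pairs $(z,U)$ with $z\sim\rho_0$, $\|U\|\le\bar r$ and $\mathbb E\|U\|^q\le\varepsilon^q$. Put

$$G(\theta)=\sup_{\rho\in\mathcal A}\mathbb E_\rho\,\mathcal L(\theta,\cdot).$$

This is the PRO objective when $\bar r=\varepsilon$, and the DRO objective when $\bar r=\infty$.

**(H.3)** The set $\Theta\subset\mathbb R^p$ is convex and compact. On $\Theta$, the gradient $\nabla_\theta\mathcal L(\cdot,z)$ exists, is bounded by $B(z)$ and is $L(z)$-Lipschitz. There are constants $B,L>0$ with $\mathbb E_\rho B(z)^2\le B^2$ and $\mathbb E_\rho L(z)\le L$ for all $\rho\in\mathcal A$.

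**Remark 2.2** (On the assumptions).

- Suppose that a network has first layer $A$, with columns $A_i$, and that the remaining layers and the loss form a $\Lambda$-Lipschitz map. Then $W=\Lambda A$ is admissible. For the $\ell_s$ ball with $s\ge2$, Jensen's inequality gives
$$w(W\mathcal C)\le\varepsilon\Lambda\Big(\sum_i|A_i|^{s'}\Big)^{1/s'}.$$
This is $\varepsilon\Lambda\|A\|_F$ for $\ell_2$ attacks and $\varepsilon\Lambda\sum_i|A_i|$ for $\ell_\infty$ attacks. Dimension, width and depth enter only through these quantities.
- Unlike [1], we evaluate the loss on all of $\mathbb R^m$. Proposition 6.1 explains why distant queries are needed.
- (H.3) is used only in Theorem 5.2, so the other results cover ReLU networks. Unperturbed labels can be added without changing any proof.

## 3 Cauchy sampling

A uniform point of the cube has coordinate average of order $m^{-1/2}$. It therefore explores almost none of the range of this linear form. By contrast, the average of independent standard Cauchy variables is again standard Cauchy. The following inequality extends this observation to all linear maps.

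**Theorem 3.1.** *Let $K\subset\mathbb R^k$ be a zonoid with Cauchy vector $Y$. For every $y\in K$,*

$$\log\mathbb E\,e^{-|Y-y|^2/2}\ \ge\ -\log\mathcal V(K)-2\min\{k,\ 2\log\mathcal V(K)\}. \tag{5}$$

The proof is in Appendix A.1. We apply (5) to the dilates of $W\mathcal C$.

**Corollary 3.2.** *Assume (H.1), and let $X$ be a Cauchy vector of $\mathcal C$. Let $W$ have rank $k\ge1$, and put $K=W\mathcal C$.*

*(i) For every $u\in\mathcal C$ and every real $n\ge\log2$,*
$$\mathbb P\big(|W(X-u)|\le4\pi\,w(K)/\sqrt n\big)\ge\tfrac12e^{-n}.$$

*(ii) For every Borel set $A\subset K$,*
$$\mathbb P(WX\in A)\ge10^{-k}\,\operatorname{vol}_k(A)/\operatorname{vol}_k(K).$$

The proof is in Appendix A.2. Part (i) recovers Sudakov's bound for $W\mathcal C$ from a distribution that depends on neither $W$ nor the accuracy.

## 4 Global solution of the inner problem

Among enough Cauchy samples, one is close to a maximizer after applying $W$. This sample is typically far outside $\mathcal C$, and projecting it onto $\mathcal C$ may change its image completely. We use it instead as a *pilot* that steers a sequence of feasible points.

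**Algorithm 1: Cauchy attack.**

*Input:* query access to $f$, a zonoid $\mathcal C$, integers $N$ and $T$.

For each of $N$ independent Cauchy vectors $X$ of $\mathcal C$, and for $t=1,\dots,T$:

1. For $l=1,\dots,T$, draw fresh Gaussians $\xi_1,\dots,\xi_{t-1}$ and compute
$$u_{t,l}\in\operatorname*{Argmax}_{u\in\mathcal C}\Big\langle\sum_{i<t}(1+\xi_i)v_i,\ u\Big\rangle.$$
2. Set $u_t=\frac1T\sum_lu_{t,l}$ and evaluate $f(u_t)$.
3. Draw $\tau_t$ uniformly in $[0,1]$ and set $v_t=f'(u_t+\tau_t(X-u_t))$.

*Output:* the point $\hat u$ of largest value among the $NT$ points $u_t$.

The algorithm makes $2NT$ queries. Step 1 makes none, and for the cube it amounts to taking signs.

By (4), the linear quantity $\langle v_t,X-u_t\rangle$ is an unbiased estimate of $f(X)-f(u_t)$. Once the pilot is fixed, the nonconcave problem thus becomes one of online linear optimization.

**Lemma 4.1.** *Assume (H.1) and let $f\in\mathcal F(W)$. For any fixed pilot $x\in\mathbb R^m$ and any $u\in\mathcal C$,*

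$$\frac1T\sum_{t=1}^T\mathbb Ef(u_t)\ge f(u)-2|W(x-u)|-\frac{7\,w(W\mathcal C)}{\sqrt T}.$$

The proof is in Appendix A.3. Together with Corollary 3.2, this gives our main upper bound.

**Theorem 4.2.** *Assume (H.1). Let $f\in\mathcal F(W)$, where $w(W\mathcal C)\le w$, $R(W\mathcal C)\le R$ and $\operatorname{rank}W\le k$. For $N\ge4$ and $T\ge1$, Algorithm 1 returns $\hat u\in\mathcal C$ with*

$$\max_{\mathcal C}f-\mathbb Ef(\hat u)\ \le\ \delta_{N,T}\overset{\rm def}=40\min\Big\{\frac{w}{\sqrt{\log N}},\ \frac{R}{N^{1/k}}\Big\}+\frac{7w}{\sqrt T}. \tag{6}$$

*In particular, accuracy $\delta\le w$ is reached with $\exp(O(w^2/\delta^2))$ queries, whatever $m$ and $k$ are.*

The proof is in Appendix A.4.

**Remark 4.3.** The algorithm never uses $W$, so (6) holds for the best admissible matrix. When that matrix has low rank, the rate $N^{-1/m}$ of uniform sampling is replaced by $N^{-1/k}$, with an absolute constant.

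## 5 Robust optimization via SGD

### 5.1 Worst-case distributions

A Wasserstein adversary distributes a budget over attacks of different radii. The error (6) is linear in the radius, so the budget also controls the total error.

Fix $\eta\in(0,1]$. Let $\tilde r=\min\{\bar r,\varepsilon\eta^{-1/(q-1)}\}$, with $\tilde r=\bar r$ if $q=1$. Define the radii $r_j=j\eta\varepsilon$ for $0\le j\le J=\lfloor\tilde r/(\eta\varepsilon)\rfloor$.

Set $u_{i0}=0$. For $j\ge1$, let $u_{ij}$ be the output of Algorithm 1 for $\mathcal L(\theta,z_i+\cdot)$ on $\mathcal C_{r_j}$. Solve the linear program

$$\max_{\pi\ge0}\Big\{\sum_{i,j}\pi_{ij}\mathcal L(\theta,z_i+u_{ij}):\ \sum_j\pi_{ij}=\frac1M\ \text{ for all }i,\quad\sum_{i,j}\pi_{ij}r_j^q\le\varepsilon^q\Big\}. \tag{7}$$

Let $\hat\rho_\theta$ put the optimal mass $\pi_{ij}$ on $z_i+u_{ij}$.

**Proposition 5.1.** *Under (H.1) and (H.2), we have $\hat\rho_\theta\in\mathcal A$ and*

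$$\mathbb E\big[\mathbb E_{\hat\rho_\theta}\mathcal L(\theta,\cdot)\big]\ge G(\theta)-\delta_{N,T}-2\eta R.$$

The proof is in Appendix A.5.

### 5.2 Convergence guarantees

**Algorithm 2: Projected SGD with Cauchy attacks.**

*Input:* $\theta_0\in\Theta$, a step size $\gamma$, integers $n,N,T$, and $\eta$ for DRO.

For $l=0,\dots,n-1$:

1. For PRO, draw $z\sim\rho_0$, run Algorithm 1 on $\mathcal L(\theta_l,z+\cdot)$, and set $\zeta_l=z+\hat u$. For general $\bar r$, compute $\hat\rho_{\theta_l}$ and draw $\zeta_l$ from it.
2. Set $\theta_{l+1}=\mathrm P_\Theta(\theta_l-\gamma\nabla_\theta\mathcal L(\theta_l,\zeta_l))$, where $\mathrm P_\Theta$ is the Euclidean projection.

Step 1 makes $2NT$ queries for PRO and $O(MJNT)$ queries in general.

Under (H.3), the function $G+\frac L2|\cdot|^2$ is convex on $\Theta$. As in [8], we measure stationarity through the Moreau envelope

$$\tilde G(\theta)=\min_{\theta'\in\Theta}\big\{G(\theta')+L|\theta'-\theta|^2\big\}.$$

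If $\hat\theta$ is the minimizer, then $\nabla\tilde G(\theta)=2L(\theta-\hat\theta)$ is a subgradient of the constrained objective at $\hat\theta$. A small gradient therefore places $\theta$ near an almost critical point.

**Theorem 5.2.** *Assume (H.1)–(H.3) and $N\ge4$. Let $\delta=\delta_{N,T}$ for PRO and $\delta=\delta_{N,T}+2\eta R$ in general.*

*(i) Let $\Delta>0$ satisfy $\Delta\ge G(\theta_0)-\min_\Theta G$, and take $\gamma=\sqrt{\Delta/(LB^2n)}$. Then*
$$\frac1n\sum_{l<n}\mathbb E|\nabla\tilde G(\theta_l)|^2\le8B\sqrt{\frac{L\Delta}{n}}+8L\delta.$$

*(ii) Suppose that $\mathcal L$ is convex in $\theta$, and take $\gamma=\operatorname{diam}\Theta/(B\sqrt n)$. Then*
$$\mathbb E\,G\Big(\frac1n\sum_{l<n}\theta_l\Big)-\min_\Theta G\le\frac{B\operatorname{diam}\Theta}{\sqrt n}+\delta.$$

The proof is in Appendix A.6.

## 6 Optimality and the admissible norms

In this section $\mathcal C$ is the ball of an arbitrary norm. Consider randomized adaptive algorithms that know $\mathcal C$, make $Q$ queries anywhere in $\mathbb R^m$, and return $\hat u\in\mathcal C$. Define

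$$\operatorname{err}(\mathcal C,Q)=\inf_{\text{algorithms}}\ \sup_{W:\,w(W\mathcal C)\le1}\ \sup_{f\in\mathcal F(W)}\Big(\max_{\mathcal C}f-\mathbb Ef(\hat u)\Big).$$

### 6.1 Lower bounds

**Proposition 6.1.**

*(i) Let $k=\lceil\log_2(2Q+2)\rceil$ and $m\ge m_0(k)$. Then $\operatorname{err}(\mathcal C,Q)\ge1/(16\sqrt k)$, even if $W$ is revealed to the algorithm.*

*(ii) Let $\mathcal C$ be an $\ell_s$ ball with $2\le s\le\infty$, and let $\beta\ge1$. Suppose that an algorithm queries only points of $\beta\mathcal C$, and that $Q+1\le\frac12e^{m/(8\beta^2)}$. Then its error is at least $1/4$ on some single ReLU neuron with $w(W\mathcal C)\le1$.*

The proof is in Appendix A.7. By (i) and Theorem 4.2, all zonoids of dimension $m\ge c\log Q$ satisfy

$$\operatorname{err}(\mathcal C,Q)\asymp1/\sqrt{\log Q}\qquad(Q\ge2).$$

Part (ii) covers uniform sampling, projected gradient ascent with restarts, and Langevin schemes confined to the ball. None of them can be dimension-free.

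### 6.2 Characterization of the norms

Let $D(\mathcal C)$ be the infimum of all $D\ge1$ for which some random vector $Y$ satisfies

$$h_{\mathcal C}(v)\le\big(\mathbb E|\langle v,Y\rangle|^{1/2}\big)^2\le D\,h_{\mathcal C}(v)\qquad\text{for all }v. \tag{8}$$

This is the least distortion of a linear embedding of the dual norm into $L_{1/2}$. For a zonoid it equals $1$, as a multiple of the Cauchy vector shows.

**Theorem 6.2.** *For every norm ball $\mathcal C$, in every dimension, the following hold.*

*(i) $\operatorname{err}(\mathcal C,Q)\le c\,D(\mathcal C)/\sqrt{\log Q}$ for all $Q\ge2$.*

*(ii) $\operatorname{err}(\mathcal C,Q)\ge1/6$ whenever $64(Q+1)^2<D(\mathcal C)$.*

*(iii) If $\mathcal C$ is an $\ell_s$ ball with $1\le s<2$, then $D(\mathcal C)\ge c'\,m^{1/s-1/2}$.*

*Consequently, for any family of norms, $\sup_{\mathcal C}\operatorname{err}(\mathcal C,Q)\to0$ as $Q\to\infty$ if and only if $\sup_{\mathcal C}D(\mathcal C)<\infty$.*

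The proof is in Appendix A.8. Thus a dimension-free method at a single accuracy below $1/6$ already implies the rate $1/\sqrt{\log Q}$. Part (i) concerns queries only, and makes no claim about running time for general norms.

## 7 Conclusion

For $\ell_2$, $\ell_\infty$ and all other zonoidal perturbation sets, the query cost of a nonconcave inner problem is controlled by a Gaussian width, with no further dependence on the input dimension. Achieving this requires sampling far outside the ball. For general norms, it is possible exactly under an embedding condition on the dual.

The cost remains exponential in $w^2/\delta^2$, which is unavoidable in this class. The bounds are therefore informative for models of moderate width or low rank. We have not optimized the constants or tested the method numerically. The outer guarantees also require smoothness in $\theta$, although the inner ones do not.

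## A Proofs

### A.1 Proof of Theorem 3.1

Both sides of (5) are continuous in $(K,y)$, by Lévy's continuity theorem and the continuity of $\mathcal V$. We may therefore assume that $K=\sum_i[-a_i,a_i]$ with all $a_i\ne0$, and that $y=\sum_iu_ia_i$ with $|u_i|\le1$.

**Gaussian mixture.** Let $S_i>0$ be independent with $\mathbb Ee^{-tS_i}=e^{-\sqrt{2t}}$. Comparing characteristic functions shows that $Y$ has the law of $\sum_i\sqrt{S_i}\,\xi_ia_i$. Put $\Sigma(S)=I+\sum_iS_ia_ia_i^\top$. Integrating out the Gaussians gives

$$\mathbb Ee^{-|Y-y|^2/2}=\mathbb E\Psi,\qquad\Psi=\det\Sigma(S)^{-1/2}\exp\big(-\tfrac12y^\top\Sigma(S)^{-1}y\big).$$

**Weights.** Minimize $\log\det\Sigma(1/\lambda)+\sum_i\lambda_i$ over positive vectors $\lambda$. This function is at least $\log(1+|a_i|^2/\lambda_i)+\lambda_i$ for each $i$, so a minimizer exists. Fix one, and write $\Sigma=\Sigma(1/\lambda)$ and $d=\sum_i\lambda_i$. The first-order conditions are

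$$a_i^\top\Sigma^{-1}a_i=\lambda_i^2. \tag{9}$$

Dividing by $\lambda_i$ and summing, and using $1-1/x\le\min\{1,\log x\}$, we get

$$d=\operatorname{tr}(I-\Sigma^{-1})\le\min\{k,\log\det\Sigma\}. \tag{10}$$

By Cauchy–Schwarz, $\langle v,y\rangle^2\le d\sum_i\langle v,a_i\rangle^2/\lambda_i\le d\,v^\top\Sigma v$ for all $v$. Hence

$$y^\top\Sigma^{-1}y\le d. \tag{11}$$

**Two changes of measure.** Define

$$\frac{\mathrm d\mathbb P_1}{\mathrm d\mathbb P}=\prod_ie^{\lambda_i-\lambda_i^2S_i/2},\qquad\frac{\mathrm d\mathbb P_2}{\mathrm d\mathbb P_1}=\frac{\det\Sigma(S)}{\det\Sigma}.$$

Under the probability $\mathbb P_1$, the $S_i$ are independent with Laplace transforms $\exp(\lambda_i-\sqrt{\lambda_i^2+2t})$. Their means are $\lambda_i^{-1}$ and their variances are $\lambda_i^{-3}$.

For any fixed matrix $H$, the polynomial $\det(H+\sum_iS_ia_ia_i^\top)$ is affine in each $S_i$. Its $\mathbb P_1$-expectation is thus obtained by substituting the means. In particular, $\mathbb P_2$ is a probability. The matrix determinant lemma also gives

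$$\mathbb E_2\big[y^\top\Sigma(S)^{-1}y\big]=\frac{\mathbb E_1[\det(\Sigma(S)+yy^\top)-\det\Sigma(S)]}{\det\Sigma}=y^\top\Sigma^{-1}y\le d.$$

Substituting the means of all variables except $S_i$, and using (9), we find

$$\mathbb E_2S_i=\mathbb E_1\big[S_i\big(1+(S_i-\lambda_i^{-1})\lambda_i^2\big)\big]=2/\lambda_i.$$

Concavity of $\log\det$ and (9) then yield

$$\mathbb E_2\log\det\Sigma(S)\le\log\det\Sigma+\mathbb E_2\operatorname{tr}\big[\Sigma^{-1}(\Sigma(S)-\Sigma)\big]=\log\det\Sigma+d.$$

Now apply Jensen's inequality to $\mathbb E\Psi=\mathbb E_2[\Psi\,\mathrm d\mathbb P/\mathrm d\mathbb P_2]$:

$$\begin{aligned}\log\mathbb E\Psi&\ge\log\det\Sigma-\tfrac32\mathbb E_2\log\det\Sigma(S)-\tfrac12\mathbb E_2\big[y^\top\Sigma(S)^{-1}y\big]-d+\tfrac12\sum_i\lambda_i^2\,\mathbb E_2S_i\\&\ge-\tfrac12\log\det\Sigma-2d.\end{aligned} \tag{12}$$

**Comparison with $\mathcal V$.** Put $\Gamma_I=\det(A_I^\top A_I)$ and $\lambda_I=\prod_{i\in I}\lambda_i$. All eigenvalues of $\Sigma$ are at least $1$, so $\Sigma^{1/2}$ expands volumes of any dimension by at most $(\det\Sigma)^{1/2}$. With Hadamard's inequality and (9), this gives

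$$\Gamma_I\le\det\Sigma\cdot\det(A_I^\top\Sigma^{-1}A_I)\le\lambda_I^2\det\Sigma.$$

Expanding in principal minors and using (2), we obtain

$$\det\Sigma=\sum_I\frac{\Gamma_I}{\lambda_I}\le(\det\Sigma)^{1/2}\sum_I\Gamma_I^{1/2}=(\det\Sigma)^{1/2}\,\mathcal V(K).$$

Thus $\log\det\Sigma\le2\log\mathcal V(K)$. Inserting this in (10) and (12) proves (5). □

### A.2 Proof of Corollary 3.2

Identify the range of $W$ with $\mathbb R^k$, and put $Y=WX$ and $w=w(K)$.

(i) Apply (5) and (3) to $tK$. Since $5/\kappa<2\pi$,

$$\mathbb Ee^{-t^2|Y-Wu|^2/2}\ge e^{-2\pi tw}.$$

Take $t=n/(2\pi w)$. Outside the event in (i), the integrand is at most $e^{-2n}$. The event therefore has probability at least $e^{-n}-e^{-2n}\ge e^{-n}/2$.

(ii) The function $e^{-h_K}$ is integrable, so $Y$ has a bounded continuous density $p_Y$. As $t\to\infty$,

$$t^k\,\mathbb Ee^{-t^2|Y-y|^2/2}\to(2\pi)^{k/2}p_Y(y),\qquad t^{-k}\,\mathcal V(tK)\to2^{-k}\operatorname{vol}_k(K).$$

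For $y\in K$, the product of the two left-hand sides is at least $e^{-2k}$ by (5). Hence

$$p_Y(y)\operatorname{vol}_k(K)\ge\big(2e^{-2}/\sqrt{2\pi}\big)^k\ge10^{-k}.\qquad\square$$

### A.3 Proof of Lemma 4.1

Write $w=w(W\mathcal C)$ and $h_{\mathcal C}(v)=\int|\langle v,a\rangle|\,\mathrm d\nu(a)$. Then $w=\kappa\int|Wa|\,\mathrm d\nu(a)$. Put

$$g_t=\sum_{i\le t}v_i,\qquad\sigma_t(a)^2=\sum_{i\le t}\langle v_i,a\rangle^2,\qquad\phi(\alpha,\sigma)=\mathbb E|\alpha+\sigma\xi|.$$

With the $v_i$ held fixed, define the convex function

$$\Phi_t(g)=\mathbb E_\xi\,h_{\mathcal C}\Big(g+\sum_{i\le t}\xi_iv_i\Big)=\int\phi\big(\langle g,a\rangle,\sigma_t(a)\big)\,\mathrm d\nu(a).$$

Let $\bar u_t$ be the conditional mean of $u_t$ given the earlier steps. A maximizer of a linear form over $\mathcal C$ is a subgradient of $h_{\mathcal C}$, so $\bar u_t\in\partial\Phi_{t-1}(g_{t-1})$. The subgradient inequality at $g_{t-1}-v_t$ gives, on every sample path,

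$$\begin{aligned}\Phi_t(g_t)-\Phi_{t-1}(g_{t-1})-\langle v_t,\bar u_t\rangle\le{}&\big[\Phi_t(g_t)-\Phi_{t-1}(g_t)\big]\\&+\big[\Phi_{t-1}(g_{t-1}+v_t)+\Phi_{t-1}(g_{t-1}-v_t)-2\Phi_{t-1}(g_{t-1})\big].\end{aligned}$$

We bound both brackets under the integral. Fix $a$, and write $b=\langle v_t,a\rangle$, $\sigma=\sigma_{t-1}(a)$ and $\sigma'=\sigma_t(a)$.

The function $\phi$ is $\kappa$-Lipschitz in $\sigma$, so the first integrand is at most $\kappa(\sigma'-\sigma)$.

The second integrand, say $\Delta_2$, is a second difference in $\alpha$ with step $b$. Since $\phi$ is $1$-Lipschitz in $\alpha$, we have $\Delta_2\le2|b|$. Since $\partial_\alpha^2\phi\le\kappa/\sigma$, we also have $\sigma\Delta_2\le\kappa b^2$, and this is trivial if $\sigma=0$. For $b\neq 0$ it follows that

$$\Delta_2\le(2\kappa+2)\frac{b^2}{2\sigma+|b|}\le(2\kappa+2)\frac{b^2}{\sigma+\sigma'}=(2\kappa+2)(\sigma'-\sigma).$$

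For $b=0$, both $\Delta_2$ and $\sigma'-\sigma$ vanish.

Now sum over $t$. We have $\Phi_0(0)=0$, $\Phi_T(g_T)\ge\langle g_T,u\rangle$ and $\sigma_T(a)\le\sqrt T|Wa|$. Therefore

$$\sum_t\langle v_t,u-\bar u_t\rangle\le(3+2/\kappa)\,w\sqrt T.$$

Each $u_t$ is an average of $T$ conditionally independent points of $\mathcal C$, so

$$\mathbb E\langle v_t,\bar u_t-u_t\rangle\le\mathbb E|W(\bar u_t-u_t)|\le\frac{R(W\mathcal C)}{\sqrt T}\le\frac{w}{\kappa\sqrt T}.$$

As $3+3/\kappa<7$, we get $\sum_t\mathbb E\langle v_t,u-u_t\rangle\le7w\sqrt T$. Finally, (4) gives

$$f(x)-\mathbb Ef(u_t)=\mathbb E\langle v_t,x-u_t\rangle\le|W(x-u)|+\mathbb E\langle v_t,u-u_t\rangle.$$

Average over $t$ and use $f(x)\ge f(u)-|W(x-u)|$. □

### A.4 Proof of Theorem 4.2

We may assume that $W\neq0$ and that $k$ is its rank. Let $u^\star$ maximize $f$ on $\mathcal C$. Let $X_1,\dots,X_N$ be the pilots, and put $Z=\min_j|W(X_j-u^\star)|$.

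Every feasible point has error at most $2R$. Condition on the pilots and apply Lemma 4.1 to one that attains $Z$. This bounds the expected error by

$$2\,\mathbb E\min\{R,Z\}+7w/\sqrt T.$$

By Corollary 3.2(i) with $n=\frac12\log N$,

$$\mathbb P\Big(Z>\frac{4\pi\sqrt2\,w}{\sqrt{\log N}}\Big)\le e^{-\sqrt N/2}\le\frac1{\sqrt{\log N}}.$$

We may decrease $R$ so that $R\le w/\kappa$. Then

$$\mathbb E\min\{R,Z\}\le\frac{(4\pi\sqrt2+1/\kappa)\,w}{\sqrt{\log N}}\le\frac{20\,w}{\sqrt{\log N}}.$$

For the other bound, let $K=W\mathcal C$, $y=Wu^\star$ and $t\in(0,1]$. The set $y+t(K-y)$ lies in $K$, has relative volume $t^k$, and is within distance $2tR$ of $y$. Corollary 3.2(ii) gives $\mathbb P(Z>2tR)\le e^{-N(t/10)^k}$. Hence

$$\mathbb E\min\{R,Z\}\le2R\int_0^\infty e^{-N(t/10)^k}\,\mathrm dt=20R\,\Gamma(1+1/k)N^{-1/k}\le20RN^{-1/k}.\qquad\square$$

### A.5 Proof of Proposition 5.1

The constraints of (7) and the bounds $\|u_{ij}\|\le r_j\le\bar r$ show that $\hat\rho_\theta\in\mathcal A$.

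Take any $\rho\in\mathcal A$, and realize it as the law of $z_I+U$ with $I$ uniform in $\{1,\dots,M\}$. Set $U'=0$ if $\|U\|>\tilde r$. Otherwise, obtain $U'$ by shrinking $U$ radially to the largest grid radius not exceeding $\|U\|$.

The expectation $\mathbb E[\|U\|\mathbf 1_{\|U\|>\tilde r}]$ vanishes if $\tilde r=\bar r$. Otherwise it is at most $\varepsilon^q/\tilde r^{q-1}=\eta\varepsilon$. So $\mathbb E\|U-U'\|\le2\eta\varepsilon$. Since $|W_\theta u|\le R\|u\|/\varepsilon$, replacing $U$ by $U'$ lowers the expected loss by at most $2\eta R$.

The weights $\pi'_{ij}=\mathbb P(I=i,\|U'\|=r_j)$ are deterministic and feasible for (7). By Theorem 4.2 and scaling, $u_{ij}$ has expected error at most $\delta_{N,T}\,r_j/\varepsilon$. By Jensen's inequality, $\sum_{i,j}\pi'_{ij}r_j\le\varepsilon$. The expected value of (7) is therefore at least

$$\mathbb E\,\mathcal L(\theta,z_I+U')-\delta_{N,T}\ge\mathbb E_\rho\,\mathcal L(\theta,\cdot)-2\eta R-\delta_{N,T}.$$

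Take the supremum over $\rho$. □

### A.6 Proof of Theorem 5.2

Let $\mathbb E_l$ denote expectation given the past, and let $\rho_l$ be the conditional law of $\zeta_l$. The set $\mathcal A$ is stable under mixtures, so $\rho_l\in\mathcal A$. By Theorem 4.2 or Proposition 5.1, $\mathbb E_{\rho_l}\mathcal L(\theta_l,\cdot)\ge G(\theta_l)-\delta$.

Put $d_l=\mathbb E_{\rho_l}\nabla_\theta\mathcal L(\theta_l,\cdot)$. For all $\theta\in\Theta$, assumption (H.3) gives

$$G(\theta)\ge\mathbb E_{\rho_l}\mathcal L(\theta,\cdot)\ge G(\theta_l)-\delta+\langle d_l,\theta-\theta_l\rangle-\tfrac L2|\theta-\theta_l|^2. \tag{13}$$

Since the projection is nonexpansive,

$$\mathbb E_l|\theta_{l+1}-\theta|^2\le|\theta_l-\theta|^2+2\gamma\langle d_l,\theta-\theta_l\rangle+\gamma^2B^2. \tag{14}$$

(i) Let $\hat\theta_l$ attain $\tilde G(\theta_l)$. Then $G(\hat\theta_l)+L|\hat\theta_l-\theta_l|^2\le G(\theta_l)$, so (13) yields

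$$\langle d_l,\hat\theta_l-\theta_l\rangle\le\delta-\tfrac L2|\hat\theta_l-\theta_l|^2.$$

Use $\hat\theta_l$ as a competitor in $\tilde G(\theta_{l+1})$ and apply (14):

$$\mathbb E_l\tilde G(\theta_{l+1})\le\tilde G(\theta_l)-\tfrac\gamma4|\nabla\tilde G(\theta_l)|^2+2L\gamma\delta+L\gamma^2B^2.$$

Summing bounds the average in (i) by $4\Delta/(\gamma n)+4L\gamma B^2+8L\delta$. Substitute $\gamma$.

(ii) Under convexity, (13) holds without its quadratic term. Take $\theta$ to be a minimizer of $G$ in (13) and (14), and sum. This gives

$$\frac1n\sum_{l<n}\mathbb EG(\theta_l)-\min_\Theta G\le\frac{(\operatorname{diam}\Theta)^2}{2\gamma n}+\frac{\gamma B^2}2+\delta.$$

Substitute $\gamma$ and use the convexity of $G$. □

### A.7 Proof of Proposition 6.1

Run the algorithm on the zero function. Let $X$ be chosen uniformly among its $Q$ queries and its output. Suppose that $f\ge0$, and that $f$ and $f'$ vanish outside a set $A$.

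Run the algorithm on $f$ with the same randomness. If none of the $Q+1$ points of the first run lies in $A$, the two runs coincide and $f(\hat u)=0$. Hence

$$\max_{\mathcal C}f-\mathbb Ef(\hat u)\ge\big(1-(Q+1)\,\mathbb P(X\in A)\big)\max_{\mathcal C}f. \tag{15}$$

(i) Take $W$ from Proposition 2.1(ii), so that $w(W\mathcal C)\le\sqrt k$. By comparing volumes, $\frac12\mathbb B$ contains at least $2^k\ge2(Q+1)$ points $y_j$ at mutual distances greater than $1/4$.

The functions $f_j(x)=(1/8-|Wx-y_j|)_+$ belong to $\mathcal F(W)$. They have disjoint supports, and their maximum on $\mathcal C$ is $1/8$. One of the supports contains $X$ with probability at most $1/(2Q+2)$. By (15), the error on that function is at least $1/16$. The same argument applies to $f_j/\sqrt k\in\mathcal F(W/\sqrt k)$, which proves the claim.

(ii) We may take $\varepsilon=1$. For $\sigma\in\{\pm1\}^m$, let $W_\sigma=m^{-1/s'}\sigma^\top$ and $f_\sigma(x)=(W_\sigma x-1/2)_+$. Then $W_\sigma\mathcal C=[-1,1]$ and $\max_{\mathcal C}f_\sigma=1/2$.

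Every $x\in\beta\mathcal C$ satisfies $|x|\le\beta m^{1/2-1/s}$. For uniform $\sigma$, Hoeffding's inequality gives

$$\mathbb P_\sigma(W_\sigma x\ge1/2)\le e^{-m/(8\beta^2)}.$$

Some fixed $\sigma$ therefore satisfies $\mathbb P(W_\sigma X\ge1/2)\le1/(2Q+2)$. Apply (15). □

### A.8 Proof of Theorem 6.2

Write $h=h_{\mathcal C}$.

**(i)** Let $Y$ and $D$ satisfy (8). Let $f\in\mathcal F(W)$ with $w(W\mathcal C)\le1$, and let $u^\star$ maximize $f$ on $\mathcal C$. The diameter of $W\mathcal C$, and hence the error of any feasible point, is at most $2/\kappa<3$.

*A pilot distribution.* Let $Z$ be the symmetric $\frac12$-stable vector with

$$\mathbb Ee^{i\langle v,Z\rangle}=\exp\big(-\mathbb E|\langle v,Y\rangle|^{1/2}\big).$$

Each $\langle v,Z\rangle$ is a standard symmetric $\frac12$-stable variable multiplied by a number in $[h(v),Dh(v)]$. So there is an absolute constant $b>0$ such that $\mathbb P(|\langle v,Z\rangle|\ge b\,h(v))\ge3/4$ for all $v$. Moreover, for $t>0$,

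$$\mathbb E\big[1-e^{-t^2|WZ|^2/2}\big]=\mathbb E\big[1-e^{it\langle W^\top\xi,Z\rangle}\big]\le\mathbb E\sqrt{tD\,h(W^\top\xi)}\le\sqrt{tD}.$$

Taking $t=1/(36D)$ shows that the event $\mathcal E=\{|WZ|\le36D\}$ has probability at least $1/2$. It follows that

$$\mathbb E\big[|\langle y,WZ\rangle|\,\big|\,\mathcal E\big]\ge\tfrac b4\,h_{W\mathcal C}(y)\qquad\text{for all }y.$$

The left-hand side is the support function of the compact convex set $\{\mathbb E[\varphi(Z)WZ\mid\mathcal E]:|\varphi|\le1\}$. Hence $\mathbb E[\varphi(Z)WZ\mid\mathcal E]=\frac b4Wu^\star$ for some $\varphi$ with $|\varphi|\le1$.

Fix an integer $n\ge1$. Our pilot is

$$X=\frac4{bn}\sum_{j=1}^n\sigma_jZ_j,$$

where the $Z_j$ are independent copies of $Z$ and the $\sigma_j$ are independent uniform signs. Its law does not depend on $W$.

For the analysis, reweight each pair $(\sigma_j,Z_j)$ by the density $(1+\sigma\varphi(Z))\mathbf 1_{\mathcal E}/\mathbb P(\mathcal E)$, which is at most $4$. Under the new law, $WX$ has mean $Wu^\star$, and $\mathbb E|W(X-u^\star)|^2\le(144D/b)^2/n$. Put $\delta=288D/(b\sqrt n)$. Chebyshev's inequality and the bound on the density give, under the original law,

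$$\mathbb P\big(|W(X-u^\star)|\le\delta\big)\ge\tfrac34\,4^{-n}.$$

Call such a pilot *good*. Among $N=n4^n$ independent pilots, one is good except with probability at most $e^{-3n/4}$.

*Returning to the ball.* For each pilot $x$, start from $P_1=\mathcal C$ and perform $T$ steps, stopping if $P_t$ is empty. At step $t$, let $u_t$ be the point of $P_t$ of least Euclidean norm. Evaluate $f(u_t)$, draw $v_t$ as in Algorithm 1, and set

$$P_{t+1}=P_t\cap\{u:\langle v_t,x-u\rangle\le\delta\}.$$

Return the best point found over all pilots.

Suppose that $x$ is good. Then $u^\star\in P_t$ for all $t$. Call step $t$ *deep* if $\langle v_t,x-u_t\rangle\ge2\delta$. If $t$ is deep and $t'>t$, then

$$|W(u_{t'}-u_t)|\ge\langle v_t,u_{t'}-u_t\rangle\ge\delta.$$

By Proposition 2.1(i), there are at most $e^{c/\delta^2}\le e^{c'n}$ deep steps.

Call step $t$ *poor* if $f(u_t)<f(u^\star)-4\delta$. At a poor step, $\langle v_t,x-u_t\rangle$ has conditional mean $f(x)-f(u_t)>3\delta$, and it never exceeds $\delta+3$. The step is therefore deep with conditional probability at least $\delta/3$. So the expected number of poor steps is at most $3e^{c'n}/\delta$.

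Take $T=\lceil ne^{c'n}\rceil$. All $T$ steps are poor with probability at most $3/(\delta n)$. The expected error is thus at most

$$4\delta+9/(\delta n)+3e^{-3n/4}=O(D/\sqrt n).$$

The number of queries is $2NT\le e^{c''n}$. Choose the largest $n$ with $e^{c''n}\le Q$. If there is none, the trivial error bound $3$ suffices. This proves (i).

**(ii)** Suppose that some algorithm has worst-case error at most $1/6$. Define $X$ from its run on the zero function, as in Appendix A.7.

Let $w(W\mathcal C)\le3$ and $u\in\mathcal C$. The function $\frac13(1-|W(x-u)|)_+$ belongs to $\mathcal F(W/3)$ and has maximum $1/3$ on $\mathcal C$. By (15),

$$\mathbb P\big(|W(X-u)|\le1\big)\ge\alpha\overset{\rm def}=\frac1{2(Q+1)}. \tag{16}$$

*Removing the heavy tails.* Call $v$ *bad* for an event $\mathcal E$ if

$$\mathbb P\big(\mathcal E\cap\{|\langle v,X\rangle|>2\}\big)>h(v).$$

A bad vector satisfies $0<h(v)<1$. Let $\mathcal E_0$ be the whole probability space. As long as $\mathcal E_{i-1}$ has bad vectors, choose one, $v_i$, with $h(v_i)$ at least half the supremum of $h$ over all of them. Then set

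$$\mathcal E_i=\mathcal E_{i-1}\cap\{|\langle v_i,X\rangle|\le2\}.$$

The removed events are disjoint, so $\sum_ih(v_i)\le1$.

The event $\mathcal E=\bigcap_i\mathcal E_i$ has no bad vector. This is clear if the construction stops. Otherwise, a vector $v$ bad for $\mathcal E$ is bad for every $\mathcal E_i$. That would force $h(v_i)\ge h(v)/2$ for all $i$, contradicting summability.

Put $Y=X\mathbf 1_{\mathcal E}$, and fix $v$ with $h(v)=2$. For $t>0$, the vector $2v/t$ is not bad for $\mathcal E$, so $\mathbb P(|\langle v,Y\rangle|>t)\le4/t$. Therefore

$$\mathbb E|\langle v,Y\rangle|^{1/2}\le\int_0^\infty\min\{1,4/r^2\}\,\mathrm dr=4.$$

*Enough mass remains.* Choose $u\in\mathcal C$ with $\langle v,u\rangle=2$. The matrix $W$ with rows $v,v_1,\dots,v_i$ satisfies

$$w(W\mathcal C)\le h(v)+\sum_lh(v_l)\le3,$$

so (16) applies. On the event in (16), we have $|\langle v,X\rangle|\ge1$, and $|\langle v_l,X\rangle|\le1+h(v_l)\le2$ for all $l\le i$. Thus

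$$\mathbb P\big(\mathcal E_i\cap\{|\langle v,X\rangle|\ge1\}\big)\ge\alpha\qquad\text{for every }i.$$

Passing to the intersection gives $\mathbb E|\langle v,Y\rangle|^{1/2}\ge\alpha$. By homogeneity, a multiple of $Y$ satisfies (8) with $D=(4/\alpha)^2=64(Q+1)^2$. This proves (ii).

**(iii)** Take $\varepsilon=1$, so that $h=\|\cdot\|_{s'}$. Let $Y$ satisfy (8), and let $\sigma$ be an independent vector of uniform signs. Khintchine's inequality for the exponent $1/2$ and the power mean inequality give

$$\big(Dm^{1/s'}\big)^{1/2}\ge\mathbb E|\langle\sigma,Y\rangle|^{1/2}\ge c\,\mathbb E\Big(\sum_iY_i^2\Big)^{1/4}\ge c\,m^{1/4}\,\frac1m\sum_i\mathbb E|Y_i|^{1/2}\ge c\,m^{1/4}.$$

Hence $D\ge c^2m^{1/2-1/s'}=c^2m^{1/s-1/2}$. The last assertion of the theorem follows from (i) and (ii). □
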